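# HESSIAN REGULARITY OF BALL-SMOOTHED CONVEX FUNCTIONS FOR ALMOST EVERY RADIUS, AND THE ORDER OF NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothing quasi-Newton methods replace an objective by its average over a ball of radius $\varepsilon$. This average is known to have a locally Lipschitz gradient. We ask whether it also has a Hessian for the method to learn. For every convex function on $\mathbb R^n$, $n\ge2$, we prove three statements. (i) The average is $C^2$ for all but countably many radii. (ii) For almost every radius, its Hessian is locally Hölder continuous of every order $\alpha<1/2$ if $n\ge3$, and of every order $\alpha<1/3$ if $n=2$. The radii at which order $\alpha$ fails have Hausdorff dimension at most $\alpha/(1-\alpha)$ and $\alpha/(1-2\alpha)$, respectively, and both bounds are attained. (iii) Under strong convexity and with exact derivatives, BFGS is locally superlinear outside a zero-dimensional set of radii. For almost every radius, Newton's method has every local order below $3/2$ (below $4/3$ if $n=2$), and these thresholds cannot be raised.

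## 1 INTRODUCTION

We study the smoothed problem

$$\min_{x\in\mathbb R^n} f_\varepsilon(x):=\mathsf E[f(x+z)],\tag{SP}$$

where $f$ is convex and $z$ is uniform on the ball of radius $\varepsilon$ about the origin. For $f=\mathsf E[F(\cdot,\xi)]$, Yousefian, Nedić, and Shanbhag (2017) solve (SP) by the scheme

$$x_{k+1}:=x_k-\gamma_kH_k\nabla F(x_k+z_k,\xi_k),\tag{S-SQN}$$

in which $H_k$ is meant to carry curvature information. Their analysis uses eigenvalue bounds on $H_k$ and the Lipschitz continuity of $\nabla f_\varepsilon$ (Yousefian, Nedić, and Shanbhag 2012; Duchi, Bartlett, and Wainwright 2012). Smoothed quasi-Newton methods were developed further by Jalilzadeh et al. (2018) and by Marrinan, Shanbhag, and Yousefian (2024).

When a regular Hessian is needed, the usual remedies are to average repeatedly (Agarwal and Hazan 2018; Garg et al. 2021) or to use a smoother kernel (Lattimore 2024). Guan and So (2026) obtain twice differentiability from a single ball average, but they assume that $\nabla f$ is already Lipschitz.

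**Motivation and summary of contributions:** The classical theory of quasi-Newton methods asks for a Hölder continuous Hessian. Does (SP) have one? For a prescribed radius it need not, because a kink of $f$ along a piece of a sphere of that radius can make the Hessian jump. If $n=1$, or if the ball is replaced by a cube, then $f(y)=|y_1|$ defeats every radius. However, the user chooses the radius, and spheres of different radii fit together poorly. We therefore ask how many radii a single convex function can defeat. Put

$$q:=\begin{cases}2,&n=2,\\ 1,&n\ge3,\end{cases}\qquad \alpha_n:=\frac1{q+1}.$$

For convex $f$ and $n\ge2$, our answers are as follows.

(i) The function $f_\varepsilon$ is $C^2$ outside a countable set of radii (Theorem 1).

(ii) For $0<\alpha<\alpha_n$, it is locally $C^{2,\alpha}$ outside a set of radii of dimension at most $s=\alpha/(1-q\alpha)$ (Theorem 2). Conversely, every $\mathcal H^s$-null subset of $[1,2]$ is exceptional for some convex $f$ (Theorem 3).

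(iii) For strongly convex $f$ and exact derivatives, BFGS is locally superlinear outside a zero-dimensional set of radii. The threshold for the local order of Newton's method at almost every radius is exactly $1+\alpha_n$ (Theorem 4).

To our knowledge these statements are new. The closest mathematics is the study of maximal averages over thin shells by Kolasa and Wolff (1999) and Wolff (1997). Combined with Lemma 1 below, their theorems give another route to the almost-everywhere exponent $\alpha_n$. Used directly, they give only the larger dimension bound $(q+1)\alpha$. The sharp bound comes from a covering estimate, Proposition 1. Its planar case uses the cutting theorem of Marcus and Tardos (2006), which Pramanik, Yang, and Zahl (2022) brought to circular maximal functions, together with random sampling in the style of Clarkson and Shor (1989).

Section 2 expresses the Hessian of $f_\varepsilon$ through a measure. Section 3 proves the regularity bounds and their converse. Section 4 treats convergence rates, and Section 5 concludes.

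**Notation:** We write $B(x,r)$ for the open ball, $S(x,r)$ for its boundary, and $c_n$ for the volume of $B(0,1)$. The shell of half-width $\delta$ is $S_\delta(x,r):=\{y:|\,\|y-x\|-r|\le\delta\}$. Lebesgue measure is $|\cdot|$ and Hausdorff measure is $\mathcal H^s$. Matrix norms are spectral. We split points as $y=(y',y_n)$, and $e_1,\dots,e_n$ is the standard basis. The positive constants $c,C$ may change from line to line.

## 2 SMOOTHING OUTLINE

We do not assume that $f$ is differentiable. The second assumption below is used only in Section 4.

**Assumption 1 (Convexity)** We have $n\ge2$, and $f:\mathbb R^n\to\mathbb R$ is convex.

**Assumption 2 (Strong convexity)** The function $f$ is strongly convex with parameter $\mu>0$.

The distributional Hessian $D^2f$ of a convex function is a Radon measure with positive semidefinite values (Evans and Gariepy 1992, Section 6.3).

**Definition 1 (Curvature measure)** Let $\sigma:=\operatorname{tr}D^2f$ and $A_\varepsilon(x):=D^2f(B(x,\varepsilon))/(c_n\varepsilon^n)$.

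**Lemma 1 (Properties of the curvature measure)** Let Assumption 1 hold.

(a) For $x$ in a bounded set and $r\le1$, we have $\sigma(B(x,r))\le Cr^{n-1}$. In particular, $\sigma$ vanishes on $\mathcal H^{n-1}$-null sets.

(b) The function $A_\varepsilon$ is the distributional Hessian of $f_\varepsilon$.

(c) If $\|x-y\|\le\delta$, then $\|A_\varepsilon(x)-A_\varepsilon(y)\|\le\sigma(S_\delta(x,\varepsilon))/(c_n\varepsilon^n)$.

*Proof.* (a) Take a smooth $\phi\ge0$ supported in $B(x,2r)$, with $\phi=1$ on $B(x,r)$ and $\|\nabla\phi\|\le2/r$. Since $f$ is locally Lipschitz,

$$\sigma(B(x,r))\le\int\phi\,d\sigma=-\int\nabla\phi^T\nabla f\le Cr^{n-1}.$$

(b) Differentiation commutes with convolution.

(c) The symmetric difference of the two balls lies in $S_\delta(x,\varepsilon)$, and $\|D^2f(U)\|\le\sigma(U)$ for bounded Borel sets $U$. □

**Theorem 1 (Existence of the Hessian)** Let Assumption 1 hold. If $\sigma(S(x,\varepsilon))=0$ for every $x$, then $f_\varepsilon\in C^2$ and $\nabla^2f_\varepsilon=A_\varepsilon$. This condition holds for all but countably many $\varepsilon$.

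*Proof.* Under the condition, $\sigma(S_\delta(x,\varepsilon))\to0$ as $\delta\to0$, so $A_\varepsilon$ is continuous. Since $n\ge2$, two distinct spheres meet in an $\mathcal H^{n-1}$-null set, which is $\sigma$-null. As $\sigma$ is locally finite, only countably many spheres have positive mass. □

## 3 REGULARITY ANALYSIS

By Lemma 1(c), we must show that few radii admit a thin shell of large mass. We begin with the geometry of two shells. Volume estimates of this type are classical (Kolasa and Wolff 1999).

**Lemma 2 (Intersection of two shells)** Let $\|x_1\|,\|x_2\|\le1/10$ and $1\le r_1<r_2\le2$. Put

$$a:=r_2-r_1,\qquad b:=\|x_1-x_2\|,\qquad \Delta:=b-a+5\delta.$$

Suppose that $a\ge100\delta$ and that the shells $T_i:=S_{2\delta}(x_i,r_i)$ intersect. Then $b\ge a/2$ and $\delta\le\Delta\le b$. Moreover:

(a) If $n\ge3$, then $|T_1\cap T_2|\le C\delta^2/a$.

(b) If $n=2$, then $|T_1\cap T_2|\le C\delta^2/\sqrt{b\Delta}$.

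(c) Let $n=2$, $r_1^+\in(r_1+5\delta,r_1+6\delta)$ and $r_2^-\in(r_2-\delta,r_2)$. Then $S(x_1,r_1^+)$ and $S(x_2,r_2^-)$ cross at two points. One disc of radius $C\sqrt{\Delta/b}$ contains both $T_1\cap T_2$ and the shorter arc of each circle between these points.

*Proof.* The triangle inequality gives $b\ge a-4\delta$, and the first claims follow. Put $e:=(x_1-x_2)/b$. For every unit vector $u$,

$$\|x_1+ru-x_2\|^2=(r+b)^2-rb\|u-e\|^2.\tag{1}$$

Call $u$ admissible if it points from $x_1$ to a point of $T_1\cap T_2$. For such $u$, the distance $\|x_1+r_1u-x_2\|$ is within $4\delta$ of $r_2$. Hence (1) gives

$$r_1b\|u-e\|^2=(r_1+r_2+b)\Delta+O(\delta).\tag{2}$$

The volume of $T_1\cap T_2$ is at most $C\delta$ times the surface measure of the admissible directions.

(a) By (2), $u^Te$ lies in an interval of length $C\delta/b$. For $n\ge3$, the distribution of $u^Te$ on the sphere has a bounded density.

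(b) Since $\|x_1+r_1u-x_2\|\ge r_1$, we have $u^Te\ge-1/10$. On this range, arc length is at most $C\,dv/\sqrt v$, where $v=\|u-e\|^2$. If $\Delta/\delta$ exceeds a large constant, (2) bounds the admissible arc length by $C(\delta/b)/\sqrt{\Delta/b}$. Otherwise it bounds it by $C\sqrt{\delta/b}$. Both are at most $C\delta/\sqrt{b\Delta}$.

(c) We have $r_1^+<r_2^-$ and $\Delta<r_1^++b-r_2^-<3\Delta$, so the circles cross. By (1) and (2), the crossing points and $T_1\cap T_2$ lie within $C\sqrt{\Delta/b}$ of $x_1+r_1e$. Each shorter arc has length at most $\pi/2$ times its chord. □

We use the following result of Marcus and Tardos (2006). It is also stated as Theorem 1.10 in Janzer et al. (2024), where the logarithm is removed.

**Lemma 3 (Cutting circles)** Any $M\ge2$ circles in the plane, no two tangent and no three concurrent, can be cut at $O(M^{3/2}\log M)$ points into arcs that pairwise meet at most once.

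In particular, if two closed arcs on different circles have the same two endpoints, then one of them contains a cut. We can now prove the main estimate.

**Proposition 1 (Covering the bad radii)** Let Assumption 1 hold, and let $X\subset\mathbb R^n$ and $I\subset(0,\infty)$ be compact. There is a constant $C$ with the following property. For all small $\delta>0$ and all $m\in(0,1]$, the set

$$E(\delta,m):=\{r\in I:\ \sigma(S_\delta(x,r))\ge m\text{ for some }x\in X\}$$

is covered by at most $C/m$ intervals of length $C\delta\ell^6/m^q$, where $\ell:=\log(1/\delta)$.

*Proof.* After taking finite covers, translating and scaling, we may assume that $X=\bar B(0,1/10)$ and $I=[1,2]$. Put $d:=C_1\delta\ell^6/m^q$, where $C_1\ge100$ will be chosen later. Let $r_1<\dots<r_N$ be a maximal $d$-separated subset of $E(\delta,m)$, with corresponding centers $x_i$. Note that $N\le1/\delta$. It suffices to prove $N\le C/m$.

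*Step 1: pairing.* Partition $\mathbb R^n$ into congruent cubes of diameter $\delta$. For a cube $Q$, let $J(Q)$ be the set of indices $i$ such that $Q$ meets $S_\delta(x_i,r_i)$. Then $Q\subset T_i:=S_{2\delta}(x_i,r_i)$ for $i\in J(Q)$.

Split each $J(Q)$ into disjoint pairs, leaving at most one index unpaired. Let $W_{ij}$ be the number of cubes in which $i<j$ are paired. By Lemma 1(a),

$$Nm\le\sum_Q\#J(Q)\,\sigma(Q)\le\sigma(B(0,3))+C\delta^{n-1}\sum_{i<j}W_{ij}.\tag{3}$$

We claim that, with $C$ independent of $C_1$,

$$\delta^{n-1}\sum_{i<j}W_{ij}\le\begin{cases}CN\ell\,\delta/d,&n\ge3,\\ CN\ell^3\sqrt{\delta/d},&n=2.\end{cases}\tag{4}$$

Both bounds are at most $CC_1^{-1/2}Nm$. For large $C_1$, inequality (3) then gives $N\le2\sigma(B(0,3))/m$, as required.

*Step 2: proof of (4) for $n\ge3$.* The cubes counted by $W_{ij}$ lie in $T_i\cap T_j$. Lemma 2(a) gives $\delta^{n-1}W_{ij}\le C\delta/((j-i)d)$. Summing over the pairs proves (4).

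*Step 3: localization for $n=2$.* For every $i$, choose radii $r_i^+$ and $r_i^-$ in the ranges of Lemma 2(c). We can do so in such a way that the $2N$ circles $S(x_i,r_i^\pm)$ are in general position.

Sort the pairs with $W_{ij}>0$ into $O(\ell^2)$ classes by the dyadic numbers $t,\tau$ for which $t/2<b\le t$ and $\tau/2<\Delta\le\tau$. In a nonempty class, $d\le r_j-r_i\le2t$. Thus both radii of a pair lie in a window $[2kt,2(k+2)t]$ for some integer $k$. Each radius lies in at most three windows.

Fix one class and one window, and let $\mathcal P$ be the corresponding set of pairs. The window contains $M\le Ct/d$ of the radii. By Lemma 2(b), for a suitable absolute constant $C_2$,

$$w_{ij}:=W_{ij}\sqrt{t\tau}/C_2\le1\qquad\text{on }\mathcal P.$$

Lemma 2(c) assigns to each pair two arcs and a disc, and we enlarge the discs to a common radius $h=C\sqrt{\tau/t}$. Say that two different pairs *conflict* if they share an index and their discs intersect.

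Fix a pair $\{i,j\}$. Every cube counted by a conflicting pair lies in the intersection of $T_i\cup T_j$ with a fixed disc of radius $3h$. There are at most $Ch/\delta$ such cubes. Each is counted at most twice, because an index has at most one partner in a cube. The pairs that conflict with $\{i,j\}$ therefore have total weight at most

$$D:=C\tau/\delta\ge1.$$

*Step 4: sampling.* Select each of the $M$ indices with probability $\beta:=1/(2D)$, and mark each pair of $\mathcal P$ with probability $w_{ij}$, all independently. A pair is *alive* if it is marked and both its indices are selected. It is *isolated* if it is alive and no conflicting pair is alive.

Given that $\{i,j\}$ is alive, the expected number of conflicting alive pairs is at most $\beta D=1/2$. So $\{i,j\}$ is isolated with probability at least $\beta^2w_{ij}/2$.

Let $Y$ be the number of selected indices, and apply Lemma 3 to their $2Y$ circles. Each isolated pair has a cut on one of its two arcs. Different isolated pairs need different cuts, because pairs that share a circle share an index and hence have disjoint discs. There are no pairs when $Y\le1$. The number of isolated pairs is therefore at most $C\ell\,(Y(Y-1))^{3/4}$. By Jensen's inequality,

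$$\tfrac12\beta^2\sum_{\mathcal P}w_{ij}\le C\ell(\beta M)^{3/2}.$$

Consequently,

$$\sum_{\mathcal P}W_{ij}\le\frac{C\ell M^{3/2}D^{1/2}}{\sqrt{t\tau}}\le\frac{C\ell M^{3/2}}{\sqrt{t\delta}}\le\frac{C\ell M}{\sqrt{d\delta}}.$$

Summing over the windows and the classes proves (4). □

**Theorem 2 (Hölder continuity of the Hessian)** Let Assumption 1 hold.

(a) For almost every $\varepsilon>0$ and every compact $X$, there is a constant $C$ such that

$$\|\nabla^2f_\varepsilon(x)-\nabla^2f_\varepsilon(y)\|\le C\|x-y\|^{\alpha_n}\log^4\frac1{\|x-y\|}$$

for all sufficiently close distinct $x,y\in X$.

(b) For $0<\alpha<\alpha_n$,

$$\dim_H\{\varepsilon>0:\ f_\varepsilon\notin C^{2,\alpha}_{\rm loc}\}\le\frac{\alpha}{1-q\alpha}.$$

*Proof.* Countably many pairs $(X,I)$ exhaust all centers and radii, so we fix one pair. Put $\delta_k:=2^{-k}$. Suppose that $\varepsilon\in I$ lies in only finitely many of the sets $E(\delta_k,m_k)$. Then Lemma 1(c) gives $\|A_\varepsilon(x)-A_\varepsilon(y)\|\le Cm_k$ for $x\in X$, $\|x-y\|\le\delta_k$ and large $k$. It remains to bound the size of $\limsup_kE(\delta_k,m_k)$.

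(a) Take $m_k=\delta_k^{\alpha_n}k^4$. The intervals of Proposition 1 have total length at most $Ck^{6-4(q+1)}\le Ck^{-2}$. The Borel–Cantelli lemma applies.

(b) Take $m_k=\delta_k^\alpha$. The sum of the $s$-th powers of the interval lengths is at most $C\delta_k^{s(1-q\alpha)-\alpha}k^{6s}$. This is summable in $k$ when $s>\alpha/(1-q\alpha)$, so the limit superior is $\mathcal H^s$-null. □

The next result shows that Theorems 1 and 2(b) are optimal. Recall that for each $s\in(0,1]$ there are $\mathcal H^s$-null subsets of $[1,2]$ of dimension $s$.

**Theorem 3 (Prescribing the bad radii)** Let $n\ge2$ and $E\subset[1,2]$.

(a) Let $0<\alpha\le\alpha_n$ and $s=\alpha/(1-q\alpha)$. If $\mathcal H^s(E)=0$, then there is a Lipschitz convex $f$ such that $f_\varepsilon\notin C^{2,\alpha}_{\rm loc}$ for every $\varepsilon\in E$.

(b) If $E$ is countable, then there is a Lipschitz convex $f$ such that $f_\varepsilon\notin C^2$ for every $\varepsilon\in E$.

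*Proof.* *Step 1: a graph with prescribed spherical zones.* Let $r_j\in[1,2]$ and $w_j>0$ be given, with $\sum_jw_j\le1/40$. We construct a concave, $\frac1{10}$-Lipschitz function $\psi:\mathbb R^{n-1}\to\mathbb R$ whose graph contains zones

$$Z_j=\{x_j+r_ju:\ u\in U_j\}$$

with bounded centers $x_j$. Here $U_j$ consists of the unit vectors whose angle from $e_n$ lies in a certain interval of length $w_j$. The angle is signed if $n=2$, and it never exceeds $1/20$.

For $n=2$, join arcs of radius $r_j$ and angular width $w_j$ one after another, with matching tangents. Extend the resulting concave curve by tangent rays.

For $n\ge3$, put

$$\theta(r):=\frac1{40}+\sum_{r_j\le r}w_j,\qquad \zeta(r):=-\int_1^r\frac{d\rho}{\cos\theta(\rho)}.$$

Let the hypograph of $\psi$ be the intersection of the half-spaces

$$u^Ty\le\max_{1\le r\le2}\big(r+\zeta(r)u_n\big)$$

over the unit vectors $u$ within angle $1/20$ of $e_n$. It contains every ball $\bar B(\zeta(r)e_n,r)$ with $1\le r\le 2$. The function being maximized has derivative $1-u_n/\cos\theta(r)$. So the maximum is attained at $r_j$ whenever the angle of $u$ lies in $[\theta(r_j-),\theta(r_j)]$. For these $u$, the point $\zeta(r_j)e_n+r_ju$ lies on the graph. The interval has length at least $w_j$, which gives $Z_j$.

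In both cases, the projection of $Z_j$ to $\mathbb R^{n-1}$ has measure at least $cw_j$. There is also a vector $v_j$ with $\|v_j\|\le2$ and

$$|1-u^Tv_j|\le Cw_j^q\qquad(u\in U_j).$$

For $n=2$ take any $v_j\in U_j$. For $n\ge3$ take $v_j=e_n/\cos\varphi$, where $\varphi$ is an angle in the interval defining $U_j$.

*Step 2: a jump of the Hessian.* Let $f(y):=(y_n-\psi(y'))_+$. The measure $\partial_{nn}f$ is Lebesgue measure on $\mathbb R^{n-1}$ lifted to the graph of $\psi$. Hence

$$e_n^TA_\varepsilon(x)e_n=\frac{|\{y':(y',\psi(y'))\in B(x,\varepsilon)\}|}{c_n\varepsilon^n}.\tag{5}$$

Suppose that $\varepsilon\in[1,2]$ and $|r_j-\varepsilon|\le d\le40w_j$, with $d$ small. Put $x:=x_j+(r_j-\varepsilon)v_j$. A point $y=x_j+r_ju$ of $Z_j$ satisfies $y-x=\varepsilon u+(r_j-\varepsilon)(u-v_j)$. Therefore

$$\|y-x\|^2=\varepsilon^2+O(dw_j^q).$$

Here the quadratic term is $O(d^2w_j^2)$ if $n=2$, and it is $O(d^2)=O(dw_j)$ if $n\ge3$.

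Since $\psi$ is $\frac1{10}$-Lipschitz, the part of its graph above $B(x',2\varepsilon)$ is at least $\varepsilon/2$ higher than $x$. Let $\delta>0$ be small, with $\delta\ge C_3dw_j^q$ for a large constant $C_3$. As the center rises from $x-\delta e_n$ to $x+\delta e_n$, no point of the graph leaves the ball, while all of $Z_j$ enters it. Thus (5) increases by at least $cw_j$.

The same holds after any sufficiently small perturbation of $x$. If $f_\varepsilon\in C^2$, then $\nabla^2f_\varepsilon=A_\varepsilon$ almost everywhere, and so

$$\|\nabla^2f_\varepsilon(x+\delta e_n)-\nabla^2f_\varepsilon(x-\delta e_n)\|\ge cw_j.\tag{6}$$

*Step 3: choice of the zones.* For (b), let $r_j$ enumerate $E$ and take $w_j=2^{-j}/40$. For $\varepsilon=r_j$ we may take $d=0$ and let $\delta\to0$ in (6), which is a contradiction.

For (a), cover $E$ for each $k\ge1$ by intervals that meet $E$ and have positive lengths $d_{k,l}$ with $\sum_ld_{k,l}^s\le4^{-k}$. For each interval, prescribe a zone whose radius is a point of $E$ in that interval and whose width is $w=2^kd_{k,l}^s/40$. The widths sum to at most $1/40$, and $d_{k,l}\le40w$ because $s\le1$.

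For $\varepsilon\in E$ and each large $k$, apply (6) to an interval containing $\varepsilon$, with $d=d_{k,l}$ and $\delta=C_3dw^q$. Since $s(1-q\alpha)=\alpha$,

$$w/\delta^\alpha=c\,2^{k(1-q\alpha)}\to\infty.$$

The centers stay bounded, so $f_\varepsilon\notin C^{2,\alpha}_{\rm loc}$. □

## 4 RATE ANALYSIS

Under Assumption 2, problem (SP) has a unique solution $x_\varepsilon^*$, and $A_\varepsilon\succeq\mu I$. When $f_\varepsilon$ is $C^2$ near $x_\varepsilon^*$, define

$$\mathcal N_\varepsilon(x):=x-\nabla^2f_\varepsilon(x)^{-1}\nabla f_\varepsilon(x).$$

We say that Newton's method has *local order* $\beta$ if $\|\mathcal N_\varepsilon(x)-x_\varepsilon^*\|\le C\|x-x_\varepsilon^*\|^\beta$ near $x_\varepsilon^*$. For BFGS we use the theorem of Broyden, Dennis, and Moré (1973).

**Lemma 4 (Local convergence of BFGS)** Let $\Phi$ be $C^2$ near $x^*$, with $\nabla\Phi(x^*)=0$ and $\nabla^2\Phi(x^*)\succ0$. Suppose that $\|\nabla^2\Phi(x)-\nabla^2\Phi(x^*)\|\le C\|x-x^*\|^\alpha$ near $x^*$ for some $\alpha>0$. Then BFGS with unit steps converges Q-superlinearly to $x^*$ whenever $x_0$ and the symmetric matrix $H_0$ are close enough to $x^*$ and $\nabla^2\Phi(x^*)^{-1}$.

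A lower bound on the order needs one function whose Hessian is rough at $x_\varepsilon^*$ for a whole interval of radii. We build it from

$$p(y):=\big(\tfrac12\|y'\|^2-y_n\big)_+ .$$

For $\varepsilon>1$, define

$$x(\varepsilon):=\begin{cases}\frac12(1+\varepsilon^2)e_n,&n\ge3,\\[2pt] \big(-\lambda^3,\ 1+\frac32\lambda^2\big),\ \text{ where }\varepsilon=(1+\lambda^2)^{3/2},\ \lambda>0,&n=2.\end{cases}$$

For $n\ge3$, the sphere $S(x(\varepsilon),\varepsilon)$ touches the paraboloid along a sphere of codimension two. For $n=2$, it is an osculating circle of the parabola.

**Lemma 5 (Roughness along the path)** For every $\varepsilon>1$, we have $p_\varepsilon\in C^2$, and there is $c>0$ such that

$$\partial_{nn}p_\varepsilon(x(\varepsilon)-te_n)-\partial_{nn}p_\varepsilon(x(\varepsilon))=(c+o(1))\,t^{\alpha_n}\qquad(t\downarrow0).$$

The map $\varepsilon\mapsto\nabla p_\varepsilon(x(\varepsilon))$ is zero if $n\ge3$ and smooth if $n=2$.

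*Proof.* The function $p$ is smooth off the paraboloid, which meets every sphere in an $\mathcal H^{n-1}$-null set. So Theorem 1 applies. Formula (5) holds with $\psi(y')=\frac12\|y'\|^2$.

Let $n\ge3$, and let $y$ be a point of the paraboloid. Then

$$\|y-x(\varepsilon)+te_n\|^2-\varepsilon^2=\big(y_n-\tfrac12(\varepsilon^2-1)+t\big)^2-2t.$$

The ball therefore captures a range of heights of length $2\sqrt{2t}$ about a positive height, which proves the expansion. At $t=0$ the open ball misses the paraboloid, and $p$ vanishes on it.

Let $n=2$ and $y=(v,v^2/2)$. Then

$$\|y-x(\varepsilon)\|^2-\varepsilon^2=\tfrac14(v-\lambda)^3(v+3\lambda).$$

Lowering the center by $t$ adds $2t(v^2/2-1-3\lambda^2/2)+t^2$, which equals $-2t(1+\lambda^2)+t^2$ at $v=\lambda$. So the interval $(-3\lambda,\lambda)$ on which the polynomial is negative gains length $(c+o(1))t^{1/3}$ at the triple root. It changes by $O(t)$ at the simple root. This proves the expansion.

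Finally, for every locally Lipschitz $g$ on $\mathbb R^2$, the divergence theorem gives

$$\nabla g_\varepsilon(x)=\frac1{\pi\varepsilon}\int_{\|u\|=1}g(x+\varepsilon u)\,u\,du.\tag{7}$$

On $S(x(\varepsilon),\varepsilon)$, the function $p$ equals a fixed polynomial on one arc and vanishes elsewhere. The endpoints of that arc depend smoothly on $\varepsilon$, which proves the last claim. □

**Lemma 6 (Placing the minimizer on the path)** There exist a nondegenerate compact interval $I\subset(1,\infty)$, a number $\eta>0$ and a strongly convex $g:\mathbb R^n\to\mathbb R$ with the following property. For every $\varepsilon\in I$, the function $g$ is smooth near $\bar B(x(\varepsilon),\varepsilon)$, and $x(\varepsilon)$ minimizes $(g+\eta p)_\varepsilon$.

*Proof.* It suffices to construct a smooth $g$ with $\nabla^2g\succeq\mu I$, $\mu>0$, on a closed ball $K$ whose interior contains the balls in question. Indeed, the function

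$$x\mapsto\max_{y\in K}\big\{g(y)+\nabla g(y)^T(x-y)+\tfrac\mu2\|x-y\|^2\big\}$$

is then a strongly convex extension of $g$ from $K$.

*The case $n\ge3$.* Take $I=[2,3]$, $\eta=1$, $K=\bar B(0,10)$ and

$$g(y):=M\|y'\|^2+\tfrac12\big(y_n-\tfrac12\big)^2-\frac{n+2}{2(n-1)}\,y_n\|y'\|^2.$$

Its Hessian is positive definite on $K$ for large $M$. Since $\mathsf E\|z'\|^2=(n-1)\varepsilon^2/(n+2)$, we have $\nabla g_\varepsilon(x(\varepsilon))=0$. Lemma 5 completes this case.

*The case $n=2$.* Direct computation shows that the derivative $\dot x(\varepsilon)$ is a unit vector and that $\varepsilon\|\ddot x(\varepsilon)\|=1/(3\lambda)$. Fix a large $\lambda_0$. Smoothing commutes with similarities, provided the radius is rescaled. We may thus choose coordinates in which the radius at $\lambda_0$ is $1$ and

$$x(1+\tau)=(\kappa\tau^2/2,\ \tau)+O(\tau^3),\qquad\kappa=1/(3\lambda_0).$$

Write $\varepsilon=1+\tau$. Every even polynomial in $\varepsilon$ has the form $\mathsf E[P(z_1)]$ for an even polynomial $P$. Choose even polynomials $P$ and $R$, independent of $\lambda_0$, such that

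$$\mathsf E[P(z_1)]=\frac{\varepsilon^2-1}2-\frac{(\varepsilon^2-1)^2}8=\tau+O(\tau^3),\qquad \mathsf E[R(z_1)]=\frac{(\varepsilon^2-1)^2}8=\frac{\tau^2}2+O(\tau^3).$$

Set

$$g^0(y):=M\Big(\tfrac12y_1^2-\kappa\int_0^{y_1}R\Big)+\tfrac12y_2^2-y_2P(y_1).$$

Taking first $\lambda_0$ and then $M$ large makes $\nabla^2g^0$ positive definite on $K=\bar B(0,4)$. Since $\mathsf E[z_2\mid z_1]=0$,

$$\nabla g^0_\varepsilon(x)=\Big(M\big(x_1-\kappa\mathsf E[R(x_1+z_1)]\big)-x_2\mathsf E[P'(x_1+z_1)],\ \ x_2-\mathsf E[P(x_1+z_1)]\Big).$$

The expectations of $P$ and $R$ are even in $x_1$, and that of $P'$ is odd. Hence $\nabla g_\varepsilon^0(x(\varepsilon))=O(\tau^3)$.

It remains to cancel this residual and the contribution of $p$. At $\varepsilon=1$ and $y\in\{e_1,e_2\}$, the derivative of $\|y-x(\varepsilon)\|-\varepsilon$ in $\varepsilon$ is nonzero. By the implicit function theorem, there is a smooth function $\rho$ near these two points such that, for $\varepsilon$ near $1$,

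$$y\in S(x(\varepsilon),\varepsilon)\iff\rho(y)=\varepsilon.$$

For $l=1,2$, take a smooth bump $\chi_l\ge0$ that is positive at $e_l$ and supported very close to it. By (7), the matrix $V(\varepsilon)$ with columns $\nabla(\chi_l)_\varepsilon(x(\varepsilon))$ is smooth and invertible near $\varepsilon=1$.

Fix a smooth cutoff $\omega$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For small $\tau_0>0$, put $\eta:=\tau_0^3$ and

$$a(\varepsilon):=-\omega(\tau/\tau_0)\,V(\varepsilon)^{-1}\nabla(g^0+\eta p)_\varepsilon(x(\varepsilon)),\qquad g:=g^0+\sum_{l=1}^2\chi_l\cdot(a_l\circ\rho).$$

The residual of $g^0$ is smooth and vanishes to third order, and the contribution of $p$ is smooth by Lemma 5. Therefore $\|a\|_{C^2}=O(\tau_0)$, and $\nabla^2g$ is positive definite on $K$ for small $\tau_0$. On $S(x(\varepsilon),\varepsilon)$, the added term equals $\sum_la_l(\varepsilon)\chi_l$. So (7) gives $\nabla(g+\eta p)_\varepsilon(x(\varepsilon))=0$ whenever $|\tau|\le\tau_0$. Returning to the original coordinates finishes the proof. □

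**Theorem 4 (Rate statements)** Let Assumptions 1 and 2 hold, and suppose that exact derivatives of $f_\varepsilon$ are used.

(a) For every $\varepsilon$ outside a set of Hausdorff dimension zero, BFGS applied to (SP) is locally Q-superlinearly convergent in the sense of Lemma 4.

(b) For almost every $\varepsilon$, Newton's method has local order $1+\alpha$ for every $\alpha\in(0,\alpha_n)$.

(c) For every $n\ge2$, there are a strongly convex $f$ and a nondegenerate interval $I$ with the following property. For every $\varepsilon\in I$, the function $f_\varepsilon$ is $C^2$ near $x_\varepsilon^*$, and Newton's method has no local order greater than $1+\alpha_n$.

*Proof.* (a) The radii for which $f_\varepsilon$ belongs to no class $C^{2,\alpha}_{\rm loc}$ with $\alpha>0$ form a set of dimension at most $\inf_\alpha\alpha/(1-q\alpha)=0$, by Theorem 2(b). At the other radii, Lemma 4 applies.

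(b) We have

$$\nabla^2f_\varepsilon(x)\big(\mathcal N_\varepsilon(x)-x_\varepsilon^*\big)=\int_0^1\big[\nabla^2f_\varepsilon(x)-\nabla^2f_\varepsilon(x_\varepsilon^*+v(x-x_\varepsilon^*))\big](x-x_\varepsilon^*)\,dv.\tag{8}$$

The claim follows from Theorem 2(a) and $\nabla^2f_\varepsilon\succeq\mu I$.

(c) Take $f=g+\eta p$ and $I$ from Lemma 6, so that $x_\varepsilon^*=x(\varepsilon)$. Put $\phi(t):=f_\varepsilon(x_\varepsilon^*-te_n)$. The function $g_\varepsilon$ is smooth near $x_\varepsilon^*$, so Lemma 5 gives

$$\phi''(t)-\phi''(0)=(c+o(1))t^{\alpha_n}\qquad(t\downarrow0).$$

At $x=x_\varepsilon^*-te_n$, the inner product of (8) with $-e_n$ equals

$$\int_0^t\big(\phi''(t)-\phi''(v)\big)\,dv=\Big(\frac{c\,\alpha_n}{1+\alpha_n}+o(1)\Big)t^{1+\alpha_n}.$$

The Hessian is locally bounded. Hence $\|\mathcal N_\varepsilon(x)-x_\varepsilon^*\|\ge c't^{1+\alpha_n}$ for some $c'>0$ and all small $t>0$. □

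## 5 CONCLUDING REMARKS

For a convex objective in dimension at least two, a single ball average with a randomly drawn radius almost surely has a locally Hölder continuous Hessian. The matrices $H_k$ in (S-SQN) therefore have a well-defined target when the objective is strongly convex, even if it is nonsmooth. The threshold exponent is $1/2$ for $n\ge3$ and $1/3$ for $n=2$, and Theorems 2 and 3 determine the largest possible dimension of the exceptional radii at every smaller exponent. By linearity, Theorem 2 and the countability statement of Theorem 1 extend to differences of convex functions.

The constants in our estimates depend on $f$, $n$ and $\varepsilon$, and Theorem 4 concerns exact derivatives, so we do not claim a new sample complexity bound. We also leave open whether the logarithmic factor in Theorem 2(a) is necessary.

## REFERENCES

Agarwal, N., and E. Hazan. 2018. "Lower Bounds for Higher-Order Convex Optimization". In *Proceedings of the 31st Conference on Learning Theory*.

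Broyden, C. G., J. E. Dennis, and J. J. Moré. 1973. "On the Local and Superlinear Convergence of Quasi-Newton Methods". *Journal of the Institute of Mathematics and Its Applications* 12:223–245.

Clarkson, K. L., and P. W. Shor. 1989. "Applications of Random Sampling in Computational Geometry, II". *Discrete & Computational Geometry* 4:387–421.

Duchi, J. C., P. L. Bartlett, and M. J. Wainwright. 2012. "Randomized Smoothing for Stochastic Optimization". *SIAM Journal on Optimization* 22 (2): 674–701.

Evans, L. C., and R. F. Gariepy. 1992. *Measure Theory and Fine Properties of Functions*. Boca Raton: CRC Press.

Garg, A., R. Kothari, P. Netrapalli, and S. Sherif. 2021. "Near-Optimal Lower Bounds for Convex Optimization for All Orders of Smoothness". arXiv:2112.01118.

Guan, J., and A. M.-C. So. 2026. "On Computing Goldstein Approximate Second-Order Stationary Points of Structured Nonsmooth Nonconvex Programs". arXiv:2607.24122.

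Jalilzadeh, A., A. Nedić, U. V. Shanbhag, and F. Yousefian. 2018. "A Variable Sample-Size Stochastic Quasi-Newton Method for Smooth and Nonsmooth Stochastic Convex Optimization". arXiv:1804.05368.

Janzer, B., O. Janzer, A. Methuku, and G. Tardos. 2024. "Tight Bounds for Intersection-Reverse Sequences, Edge-Ordered Graphs and Applications". arXiv:2411.07188.

Kolasa, L., and T. Wolff. 1999. "On Some Variants of the Kakeya Problem". *Pacific Journal of Mathematics* 190 (1): 111–154.

Lattimore, T. 2024. *Bandit Convex Optimisation*. arXiv:2402.06535.

Marcus, A., and G. Tardos. 2006. "Intersection Reverse Sequences and Geometric Applications". *Journal of Combinatorial Theory, Series A* 113 (4): 675–691.

Marrinan, L., U. V. Shanbhag, and F. Yousefian. 2024. "Zeroth-Order Gradient and Quasi-Newton Methods for Nonsmooth Nonconvex Stochastic Optimization". arXiv:2401.08665.

Pramanik, M., T. Yang, and J. Zahl. 2022. "A Furstenberg-Type Problem for Circles, and a Kaufman-Type Restricted Projection Theorem in $\mathbb R^3$". arXiv:2207.02259.

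Wolff, T. 1997. "A Kakeya-Type Problem for Circles". *American Journal of Mathematics* 119 (5): 985–1026.

Yousefian, F., A. Nedić, and U. V. Shanbhag. 2012. "On Stochastic Gradient and Subgradient Methods with Adaptive Steplength Sequences". *Automatica* 48 (1): 56–67.

Yousefian, F., A. Nedić, and U. V. Shanbhag. 2017. "A Smoothing Stochastic Quasi-Newton Method for Non-Lipschitzian Stochastic Optimization Problems". In *Proceedings of the 2017 Winter Simulation Conference*.
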